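# IDENTIFICATION OF THE COEFFICIENT IN AN ELLIPTIC VARIATIONAL INEQUALITY FROM THE ACTIVE SETS OF ONE LOADING EXPERIMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The determination of the leading coefficient of an obstacle problem in $\mathbb R^n$, $n\ge2$, from its active sets alone is studied. The load is known and presses the state strictly toward the obstacle. The boundary value is raised once, and only the time at which each point leaves the obstacle is recorded. For uniform loading and a smooth load, a smooth scalar coefficient is shown to be determined in the region swept before the free boundary first becomes singular or reaches the fixed boundary. Uniqueness holds among all $H^1$-coefficients with positive upper and lower bounds that are continuous near the loaded boundary. For coefficients that are known near this boundary and bounded in $H^m$, $m\ge n/2$, the dependence on the data is Hölder continuous with the optimal exponent $m/(m+2)$, and output least squares attains this rate. For one fixed small modulation of the loading, which is irregular in time, no regularity of the free boundary is needed. The active sets then determine a full symmetric matrix coefficient in the whole swept region, provided that it is bounded and measurable for $n=2$, or Lipschitz continuous for $n\ge3$.

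**Key words.** Active set, Hele-Shaw flow, Hölder stability, identifiability, parameter identification, variational inequality

**AMS subject classifications.** 35J86, 35R30, 35R35, 47J06, 76D27

## 1. Introduction.

In many processes governed by variational inequalities (VIs), the active set is easier to observe than the state. One can see where a membrane rests on a transparent support without measuring its deflection. In resin transfer molding, a camera records the wetted part of a porous preform, whereas the pressure is available at a few sensors at best [11, 18]. In both cases the material parameter of interest is the coefficient $A$ in

$$y^t\ge0,\qquad \operatorname{div}(A\nabla y^t)=f\chi_{\{y^t>0\}}\ \text{ in }\Omega,\qquad y^t=G(t)\ \text{ on }\Gamma_0\subset\partial\Omega. \tag{1.1}$$

Here $f>0$ is known and the boundary value $G(t)$ increases with $t$. The basic case is the *uniform loading* $G(t)=t$. In the flow model [12], $A$ is the permeability, $f$ is the porosity and $\partial_ty^t$ is the pressure, so uniform loading means injection at constant pressure. We ask whether $A$ is determined by the active sets $\{y^t=0\}$, or equivalently by the *release time*

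$$T(x)=\inf\{t>0:\ y^t(x)>0\}. \tag{1.2}$$

Our starting point is the work of Hintermüller [16] on output least-squares identification of a coefficient from measurements of the state. There the active set appears as an obstruction. The coefficient cannot in general be recovered on it, and identifiability and noise-dependent parameter choice are named among the difficulties of the subject. Precise non-uniqueness statements are given in [17]. For elliptic equations, identification from a measured state is well studied; see, e.g., [1, 6].

Active sets have been used as data when the differential operator is known. Lewy [21] recovered the obstacle for the Laplacian from a one-parameter family of contact sets. Ross and Witt Nyström [24] treat Hele-Shaw flows with a harmonic pressure and a variable factor in the velocity law, which can be read off from the flow. In our notation both results concern $f$, which is found by solving known Dirichlet problems on the observed domains. More recently the obstacle, again for the Laplacian, was determined from boundary data [10]. If $A$ is unknown, these Dirichlet problems are unknown as well. In one dimension the solution is explicit, and two differentiations of $T$ give the coefficient; compare [18, Prop. 2.1]. For $n\ge2$ there are numerical reconstructions [11, 18], but we know of no uniqueness or stability theorem.

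Three difficulties have to be addressed. (i) The data consist of one scalar function of $n$ variables, so for a scalar coefficient there is no redundancy. (ii) The velocity of the free boundary depends nonlocally on the coefficient in the entire region behind it. (iii) The coefficients admitted in [16] belong only to $H^1\cap L^\infty$. Their free boundaries may be irregular and cannot be differentiated.

We obtain the following results, where $\Omega_\tau=\{T<\tau\}$ is the region swept up to time $\tau$.

(a) Let the loading be uniform, and let $f$ and the true scalar coefficient $u^\dagger$ be smooth. Let $\tau^*$ be the first time at which its free boundary becomes singular or reaches $\partial\Omega\setminus\Gamma_0$; this time is always positive. For $\tau\le\tau^*$, the active sets up to time $\tau$ determine $u^\dagger$ on $\Omega_\tau$ among all admissible $H^1$-coefficients that are continuous near $\Gamma_0$ (Theorem 3.3).

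(b) In the same setting, let $\tau<\tau^*$. If an admissible $u$ agrees with $u^\dagger$ in a fixed neighborhood of $\Gamma_0$ and obeys an a priori bound in $H^m$, $m\ge n/2$, then

$$\|u-u^\dagger\|_{L^2(\Omega_\tau)}\le\beta\,\|\min(T(u),\tau)-\min(T(u^\dagger),\tau)\|_{L^2(\Omega)}^{m/(m+2)}.$$

Nothing is assumed about the free boundaries of $u$ (Theorem 3.1). The exponent is optimal (Example 1), and global minimizers of the output least-squares functional attain it without a source condition (Theorem 3.2). For the planar $H^1$-regularization of [16] the rate is $\delta^{1/3}$ at noise level $\delta$.

(c) There is one loading, independent of $A$ and $f$, for which the active sets up to any time $\tau$ determine the whole symmetric matrix $A$ on $\Omega_\tau$. It is Lipschitz in time, arbitrarily close to the uniform loading, and equal to it outside an arbitrarily small boundary patch. Singularities and changes of topology are allowed. The coefficient may be merely measurable if $n=2$, and is assumed Lipschitz if $n\ge3$ (Theorem 4.1). Under uniform loading this conclusion is false (Example 2).

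The proofs of (a) and (b) rest on the fact that $\partial_t^2y^t=f/(u^\dagger|\nabla T|^2)$ on the free boundary. We use it to bound the coefficient error on the current free boundary by the error behind it. Making a coefficient appear as a trace of a time derivative is an idea familiar from the Bukhgeim–Klibanov method [7]. Here no Carleman estimate is needed. Difficulty (iii) is overcome by comparing $y(u)$ with $(u^\dagger/u)\,y(u^\dagger)$ instead of $y(u^\dagger)$.

Section 2 fixes the model and collects its basic properties. Section 3 treats uniform loading, and section 4 treats modulated loading. Section 5 contains the two examples. Auxiliary estimates are proved in the appendices.

## 2. The model problem and its release time.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$-boundary, and let $\Gamma_0$ be a connected component of $\partial\Omega$. This covers injection from the periphery and from an interior well. Let $f\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}f>0$, and let $0<\epsilon_l<\epsilon_u$. By $\mathcal M$ we denote the measurable symmetric matrix fields on $\Omega$ with eigenvalues in $[\epsilon_l,\epsilon_u]$. We put

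$$a(y,v;A)=\int_\Omega A\nabla y\cdot\nabla v\,dx,\qquad U_{\rm ad}=\{u\in H^1(\Omega):\ \epsilon_l\le u\le\epsilon_u\},$$

and identify a scalar $u$ with $uI\in\mathcal M$. Weak solutions of $\operatorname{div}(A\nabla v)=0$ are called $A$-harmonic. The letter $\beta$ stands for positive constants that may change from line to line.

A *loading* is a function $G(t)=\int_0^tg(s)\,ds$, where $g:(0,\infty)\to C^1(\Gamma_0)$ is bounded and measurable with $g\ge1/2$. With

$$K_t=\{v\in H^1(\Omega):\ v\ge0,\ \ v=G(t)\text{ on }\Gamma_0,\ \ v=0\text{ on }\partial\Omega\setminus\Gamma_0\},$$

the state is the unique solution of

$$y^t\in K_t,\qquad a(y^t,v-y^t;A)+\int_\Omega f(v-y^t)\,dx\ge0\quad\forall v\in K_t. \tag{2.1}$$

We write $\Omega_t=\{x\in\Omega:y^t(x)>0\}$ for the inactive set. The following facts are standard [23, Chaps. 4, 5]. The state is continuous on $\bar\Omega$ and satisfies $0\le\operatorname{div}(A\nabla y^t)\le f$, with equality on the right in $\Omega_t$. Moreover $y^0=0$ and

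$$0\le y^t-y^s\le\max_{\Gamma_0}\,(G(t)-G(s))\qquad\text{for }s\le t. \tag{2.2}$$

By Theorem A.1, $\Omega_t$ is connected and the free boundary $\Gamma_t=\Omega\cap\partial\Omega_t$, $t>0$, has measure zero. Hence

$$a(y^t,v;A)=-\int_{\Omega_t}fv\,dx\qquad\forall v\in H_0^1(\Omega). \tag{2.3}$$

From (2.2) we get $\Omega_t=\{T<t\}$. Comparison with the unconstrained solution shows that these sets exhaust $\Omega$ as $t\to\infty$. The difference $y^t-y^s$ is a nonnegative subsolution, so by (2.2) and Caccioppoli's inequality it tends to zero in $H^1_{\rm loc}(\Omega)$ as $t\downarrow s$. Since $\{T=s\}\subset\Omega_t\setminus\Omega_s$, (2.3) gives

$$|\{T=s\}|=0\qquad\text{for every }s\ge0. \tag{2.4}$$

Observing the active sets up to time $\tau$ amounts to observing $T_\tau:=\min(T,\tau)$. As $\nabla y^t=0$ a.e. outside $\Omega_t$, changing $A$ outside $\Omega_\tau$ does not change $T_\tau$. Thus $\Omega_\tau$ is the largest set on which identification is possible.

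**2.1. The first derivative.** For $g\in C^1(\Gamma_0)$ let $\hat g$ be a $C^1$-extension supported in a collar of $\Gamma_0$ that lies in $\Omega_t\cup\Gamma_0$. Functions in $H_0^1(\Omega_t)$ are extended by zero. Define $p^{t,g}$ by

$$p^{t,g}\in\hat g+H_0^1(\Omega_t),\qquad a(p^{t,g},v;A)=0\quad\forall v\in H_0^1(\Omega_t).$$

This is the linearization on the inactive set that underlies the Newton step of [16]. For the Laplacian, the argument below corresponds to [10, Thm. 3].

Let $0<t_1\le s<t$, and use one linear extension operator with supports in $\Omega_{t_1}\cup\Gamma_0$. Put $d_s=(y^t-y^s)/(t-s)$ and $g_s=(G(t)-G(s))/(t-s)$. The continuous function $d_s-\hat g_s$ vanishes outside $\Omega_t$, so it belongs to $H_0^1(\Omega_t)$. By (2.3),

$$a(d_s,d_s-\hat g_s;A)=-\frac1{t-s}\int_{\Omega_t\setminus\Omega_s}fd_s\,dx\le0.$$

Thus $t\mapsto y^t$ is locally Lipschitz from $(0,\infty)$ to $H^1(\Omega)$. For almost every $t$ we have $g_s\to g(t)$ in $C^1(\Gamma_0)$ as $s\uparrow t$. Further, $d_s$ is $A$-harmonic in $\Omega_s$, and the sets $\Omega_s$ exhaust $\Omega_t$. Therefore

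$$\partial_ty^t=p^{t,g(t)}\qquad\text{for a.e. }t>0. \tag{2.5}$$

**2.2. The second derivative.** Now let the loading be uniform, and let $A=u^\dagger\in U_{\rm ad}$ and $f$ belong to $C^\infty(\bar\Omega)$. As usual, $x\in\Gamma_t$ is called *regular* if the functions $r^{-2}y^t(x+rz)$ converge locally uniformly, along a sequence $r\to0$, to $\frac{f(x)}{2u^\dagger(x)}\max(0,z\cdot e)^2$ for some unit vector $e$. Set

$$\tau^*=\sup\{\tau:\ \bar\Omega_\tau\cap\partial\Omega=\Gamma_0\text{ and all points of }\Gamma_t\text{ are regular for }0<t\le\tau\}.$$

The following properties are derived from the classical regularity theory in Appendix B. For related expansions of the free boundary see [25].

**(R1)** We have $\tau^*>0$. On $\Omega_{\tau^*}$ the function $T$ is positive and smooth with $\nabla T\ne0$. For $0<t<\tau^*$ we have $\Gamma_t=\{T=t\}$.

**(R2)** The function $y^t(x)$ is smooth on $\{(t,x):0<t<\tau^*,\ x\in\bar\Omega_t\}$, and $\partial_ty^t=0$ on $\Gamma_t$. The derivative $q^t:=\partial_t^2y^t$ is $u^\dagger$-harmonic in $\Omega_t$ and satisfies

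$$q^t=0\ \text{ on }\Gamma_0,\qquad q^t=\frac{f}{u^\dagger|\nabla T|^2}>0\ \text{ on }\Gamma_t. \tag{2.6}$$

**(R3)** Near $\Gamma_0$ use the coordinates $(x',d)$, where $d$ is the distance to $\Gamma_0$ and $x'\in\Gamma_0$ is the nearest point. Let $\ell(x')=(2u^\dagger(x')/f(x'))^{1/2}$. For small $t$ we have $\Omega_t=\{0<d<\gamma(t,x')\}$, and

$$\gamma\sim\ell\sqrt t,\qquad \partial_t\gamma\sim\frac{\gamma}{2t},\qquad q^t\sim\frac1{2t}\ \text{ on }\Gamma_t,\qquad|\nabla q^t|\sim\frac1{2t\gamma}\ \text{ in }\Omega_t.$$

Here $\sim$ means that the quotient tends to $1$ uniformly as $t\to0$.

## 3. Identification under uniform loading.

We keep the assumptions and notation of section 2.2 and fix $0<t_0<\tau<\tau^*$. Let $u\in U_{\rm ad}$ be arbitrary, with states $\tilde y^t$, inactive sets $\tilde\Omega_t$ and release time $\tilde T$. Put

$$b=\frac{u^\dagger}{u}-1,\qquad\delta=\|\tilde T_\tau-T_\tau\|_{L^2(\Omega)},$$

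$$X_0=\|u-u^\dagger\|_{L^2(\Omega_{t_0})},\qquad X=\|u-u^\dagger\|_{L^2(\Omega_\tau)},\qquad N=\|u-u^\dagger\|_{H^1(\Omega_\tau)}.$$

Then $b\in H^1(\Omega)\cap L^\infty(\Omega)$, and $|b|$ is comparable to $|u-u^\dagger|$. The identity $u^2\nabla b=(u-u^\dagger)\nabla u^\dagger-u^\dagger\nabla(u-u^\dagger)$ gives $\|\nabla b\|_{L^2(\Omega_\tau)}\le\beta N$.

In sections 3.1 and 3.2 we let $t\in[t_0,\tau]$ and use a parameter $h$ with

$$0<h\le t_0/6,\qquad\delta^2\le c_0h^{n+2}. \tag{3.1}$$

The constant $c_0\in(0,1]$ is fixed below. Neither $c_0$ nor $\beta$ depends on $u$, $t$ or $h$. We write

$$V_t=\{v\in H^1(\Omega_t):v=0\text{ on }\Gamma_0\},\qquad L_t=\{t-3h<T<t\}.$$

By (R1), the Poincaré, Sobolev and trace inequalities hold on $V_t$ with uniform constants.

**3.1. An equation for the error on the free boundary.** The first step is to show that

$$\tilde\Omega_{t-h}\subset\Omega_t. \tag{3.2}$$

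Suppose that $x\in\Gamma_t\cap\tilde\Omega_{t-h}$. For $r=h/\beta$ with $\beta$ large, we have $B_{4r}(x)\subset\Omega$ and $T_\tau\ge t-h/2$ on $B_r(x)$. By Theorem A.1, $\tilde T<t-h$ on a subset of $B_r(x)$ of measure at least $h^n/\beta$. Hence $\delta^2\ge h^{n+2}/\beta$, which contradicts (3.1) once $c_0$ is small. The connected set $\tilde\Omega_{t-h}$ therefore misses $\Gamma_t$. It meets $\Omega_t$ near $\Gamma_0$, and (3.2) follows.

In the second step we introduce

$$e^s=\tilde y^s-(1+b)y^s,\qquad0<s\le\tau.$$

Since $y^s$ is Lipschitz, $e^s\in H^1(\Omega)$. Its trace is $-sb$ on $\Gamma_0$ and zero on the rest of $\partial\Omega$. We have $u\nabla((1+b)y^s)=u^\dagger\nabla y^s+uy^s\nabla b$. Subtracting the two versions of (2.3) thus gives

$$\int_\Omega u(\nabla e^s+y^s\nabla b)\cdot\nabla v\,dx=-\int_\Omega f\,(\chi_{\{\tilde T<s\}}-\chi_{\{T<s\}})\,v\,dx\qquad\forall v\in H_0^1(\Omega). \tag{3.3}$$

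This identity contains $y^s$ but not $\nabla y^s$. That is essential, because the second $s$-derivative of $y^s$ is bounded while that of $\nabla y^s$ has a part concentrated on $\Gamma_s$.

The third step is a regularized double differentiation of (3.3). Fix $k\in C_c^\infty(1,2)$ with $\int k=1$, let $k_h(s)=h^{-1}k(s/h)$, and define

$$e_h=\int k_h''(t-s)\,e^s\,ds,\qquad y_h=\int k_h''(t-s)\,y^s\,ds,\qquad r^t=f\,\big(k_h'(t-\tilde T_\tau)-k_h'(t-T_\tau)\big).$$

Only times $s\in(t-2h,t-h)$ contribute. By (3.2), all three functions vanish outside $\Omega_t$. The kernel $k_h''$ annihilates linear functions of $s$, so $e_h$ also has zero trace on $\Gamma_0$. Hence $e_h\in H_0^1(\Omega_t)$. By (R2), $y_h=\int k_h(t-s)\,q^s\chi_{\Omega_s}\,ds$, and therefore

$$|q^t-y_h|\le\beta\,(h+\chi_{L_t})\qquad\text{in }\Omega_t. \tag{3.4}$$

Now set

$$\varphi=e_h+q^tb\in V_t,\qquad\text{so that}\qquad\varphi=q^tb\ \text{ on }\Gamma_t. \tag{3.5}$$

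Every $v\in V_t$ has an extension in $H_0^1(\Omega)$. Integrating (3.3) against $k_h''(t-s)$, we obtain

$$\int_{\Omega_t}u\nabla\varphi\cdot\nabla v\,dx=\int_{\Omega_t}u\,\big(b\nabla q^t+(q^t-y_h)\nabla b\big)\cdot\nabla v\,dx-\int_{\Omega_t}r^tv\,dx\qquad\forall v\in V_t. \tag{3.6}$$

Thus $\varphi$ solves a coercive problem with a natural boundary condition on $\Gamma_t$, and its trace there is a positive multiple of the coefficient error.

It remains to estimate $r^t$. This function vanishes outside $L_t\cup Z$, where $Z=\{|\tilde T_\tau-T_\tau|>h\}$ has measure at most $\delta^2/h^2\le h^n$. We use the trace inequality on the level sets of $T$ in $L_t$, and Hölder's inequality with $H^1\subset L^{2n/(n-1)}$ on $Z$. This gives $\|v\|_{L^2((L_t\cup Z)\cap\Omega_t)}\le\beta h^{1/2}\|\nabla v\|_{L^2(\Omega_t)}$ for $v\in V_t$. Moreover, for real $\sigma$ and $\tilde\sigma$,

$$\int_{\mathbb R}|k_h'(t-\tilde\sigma)-k_h'(t-\sigma)|^2dt\le\|k_h''\|^2_{L^2}\,|\tilde\sigma-\sigma|^2\le\beta h^{-5}|\tilde\sigma-\sigma|^2.$$

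With $R(t)=h^{1/2}\|r^t\|_{L^2(\Omega)}$ we conclude that

$$\Big|\int_{\Omega_t}r^tv\,dx\Big|\le\beta R(t)\|\nabla v\|_{L^2(\Omega_t)},\qquad\int_{t_0}^\tau R(t)^2dt\le\beta\delta^2h^{-4}. \tag{3.7}$$

**3.2. A Volterra inequality.** Put $D(t)=\|b\|^2_{L^2(\Omega_t)}$ and $S(t)=\|\nabla b\|_{L^2(L_t)}$. By Fubini's theorem,

$$\int_{t_0}^\tau S(t)^2dt\le\beta hN^2. \tag{3.8}$$

Choosing $v=\varphi$ in (3.6) and using (3.4) and (3.7), we find

$$\|\nabla\varphi\|_{L^2(\Omega_t)}\le\beta\,(D^{1/2}+hN+S+R). \tag{3.9}$$

To reach the optimal exponent we estimate the trace of $\varphi$ by duality, in the manner of Aubin and Nitsche. Let $\|\zeta\|_{L^2(\Gamma_t)}=1$, and let $\psi\in V_t$ solve

$$\int_{\Omega_t}u^\dagger\nabla\psi\cdot\nabla v\,dx=\int_{\Gamma_t}\zeta v\,dS\qquad\forall v\in V_t. \tag{3.10}$$

This problem has a smooth coefficient. Theorem C.1 and the coarea formula give

$$\|\nabla\psi\|_{L^{2n/(n-1)}(\Omega_t)}\le\beta,\qquad\|\nabla\psi\|_{L^2(L_t)}\le\beta h^{1/2}.$$

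As $u^\dagger=u+ub$,

$$\int_{\Gamma_t}\zeta\varphi\,dS=\int_{\Omega_t}u\nabla\varphi\cdot\nabla\psi\,dx+\int_{\Omega_t}ub\,\nabla\varphi\cdot\nabla\psi\,dx.$$

By (3.4), (3.6) and (3.7), the first term on the right is at most $\beta(D^{1/2}+hN+h^{1/2}S+R)$. By Hölder's inequality, the second is at most $\beta\|b\|_{L^{2n}(\Omega_t)}\|\nabla\varphi\|_{L^2(\Omega_t)}$. Since $b$ is bounded, $\|b\|_{L^{2n}(\Omega_t)}\le\beta X^{1/n}\le\beta$.

We insert (3.9) and take the supremum over $\zeta$. In view of (2.6), (3.5) and the coarea formula, for almost every $t$,

$$D'(t)=\int_{\Gamma_t}\frac{b^2}{|\nabla T|}\,dS\le\beta\|\varphi\|^2_{L^2(\Gamma_t)}\le\beta\big(D+h^2N^2+R^2+(h+X^{2/n})S^2\big).$$

Gronwall's lemma, (3.7) and (3.8) now yield the central estimate

$$X^2\le\beta\big(X_0^2+h^2N^2+hX^{2/n}N^2+\delta^2h^{-4}\big). \tag{3.11}$$

It holds for every $u\in U_{\rm ad}$ and every $h$ satisfying (3.1).

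**3.3. Stability and choice of the regularization parameter.** Suppose that $\|u\|_{H^m(\Omega)}\le M$ for a real number $m\ge n/2$. Constants may now depend on $m$ and $M$. Interpolation on $\Omega_\tau$ gives $N\le\beta X^{1-1/m}$. Since $X$ is bounded, $X^{2/n}\le\beta X^{1/m}$. The two middle terms of (3.11) are thus at most

$$\beta\big(h^2X^{2-2/m}+hX^{2-1/m}\big).$$

By Young's inequality they can be absorbed up to a multiple of $h^{2m}$, which leaves

$$X^2\le\beta\,(X_0^2+h^{2m}+\delta^2h^{-4}).$$

For small $\delta>0$, the choice $h=\delta^{1/(m+2)}$ satisfies (3.1) because $2m+4>n+2$. For $\delta=0$ we let $h\to0$. For $\delta$ bounded away from zero, the boundedness of $X$ suffices. We have proved the following theorem.

**THEOREM 3.1.** *Let the loading be uniform, let $u^\dagger\in U_{\rm ad}$ and $f$ belong to $C^\infty(\bar\Omega)$, and let $0<t_0<\tau<\tau^*$, $m\ge n/2$ and $M>0$. There is a constant $\beta$ such that every $u\in U_{\rm ad}$ with $\|u\|_{H^m(\Omega)}\le M$ satisfies*

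$$\|u-u^\dagger\|_{L^2(\Omega_\tau)}\le\beta\Big(\|T_\tau(u)-T_\tau(u^\dagger)\|_{L^2(\Omega)}^{m/(m+2)}+\|u-u^\dagger\|_{L^2(\Omega_{t_0})}\Big).$$

Next assume that $u^\dagger$ is known in the layer $\Omega_{t_0}$, which is arbitrarily thin for small $t_0$. Given data $T^\delta$ with $\|T^\delta-T_\tau(u^\dagger)\|_{L^2(\Omega)}\le\delta$, where $\delta>0$ now denotes the noise level, consider

$$\begin{aligned}&\text{minimize}\quad J(u)=\tfrac12\|T_\tau(u)-T^\delta\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{H^m(\Omega)}\\&\text{subject to}\quad u\in U_{\rm ad}\cap H^m(\Omega),\quad u=u^\dagger\text{ in }\Omega_{t_0}.\end{aligned} \tag{P}$$

For $\alpha>0$ this problem has a solution. Indeed, a subsequence of a minimizing sequence $\{u_j\}$ converges weakly in $H^m(\Omega)$ and almost everywhere to a feasible $u$. Testing the two VIs with each other's solutions gives

$$\epsilon_l\|\nabla(y^t(u_j)-y^t(u))\|_{L^2}\le\|(u_j-u)\nabla y^t(u)\|_{L^2}\to0.$$

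By (2.3), the characteristic functions of the inactive sets converge weakly in $L^2(\Omega)$. Their limit is again a characteristic function, so they converge strongly. Since $T_\tau=\int_0^\tau(1-\chi_{\Omega_t})\,dt$, we get $T_\tau(u_j)\to T_\tau(u)$ in $L^2(\Omega)$. Hence $u$ is optimal.

For $\alpha=\delta^2$, a solution $u_\delta$ satisfies $2J(u_\delta)\le2J(u^\dagger)\le M^2\delta^2$ with $M^2=1+\|u^\dagger\|^2_{H^m}$. Thus $\|u_\delta\|_{H^m}\le M$ and $\|T_\tau(u_\delta)-T_\tau(u^\dagger)\|_{L^2}\le(M+1)\delta$. Theorem 3.1 gives the following rate.

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, problem* (P) *with $\alpha=\delta^2$ has a global solution, and every global solution $u_\delta$ satisfies*

$$\|u_\delta-u^\dagger\|_{L^2(\Omega_\tau)}\le\beta\,\delta^{m/(m+2)}$$

*with $\beta$ independent of $\delta$ and $T^\delta$.*

In particular, $j$ images of the active set at equidistant times determine $T_\tau$ up to $\tau/j$, and hence the coefficient up to $O(j^{-m/(m+2)})$.

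**3.4. Uniqueness without a known layer.** Assume that $\tilde\Omega_t=\Omega_t$ for $0<t\le\tau$, and that $u\in U_{\rm ad}$ is continuous in a neighborhood of $\Gamma_0$ in $\bar\Omega$. We show that $b=0$ near $\Gamma_0$. The kernel of the Volterra inequality behaves like $1/t$ as $t\to0$, so the size of the constant matters here.

In the coordinates of (R3), every $v\in V_t$ satisfies $v(x',\gamma)^2\le\gamma\int_0^\gamma|\nabla v(x',\sigma)|^2d\sigma$ for almost every $x'$. The continuity of $u$ therefore gives, as $t\to0$,

$$\int_{\Gamma_0}u(x')\,\frac{v(x',\gamma)^2}{\gamma}\,dx'\le(1+o(1))\int_{\Omega_t}u|\nabla v|^2dx\qquad\forall v\in V_t. \tag{3.12}$$

Define

$$E(t)=\int_{\Omega_t}\frac{u\,b^2}{\ell(x')^2}\,dx,\qquad I(t)=\int_{\Gamma_0}u(x')\,\frac{b(x',\gamma)^2}{\gamma}\,dx'.$$

By (R3), $\ell^{-2}\partial_t\gamma\sim1/(2\gamma)$. Hence $E'(t)=(\tfrac12+o(1))\,I(t)$ for almost every small $t$. We estimate $I$ in two ways.

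First take $s=t$ in (3.3). Its right-hand side is zero, and $e^t$ and $y^t$ vanish outside $\Omega_t$. The function $v=e^t/t+b$ belongs to $V_t$ and equals $b$ on $\Gamma_t$. Using it as a test function gives

$$\int_{\Omega_t}u|\nabla v|^2dx=\int_{\Omega_t}u\,(1-y^t/t)\,\nabla b\cdot\nabla v\,dx.$$

Since $0\le y^t\le t$, the left-hand side is at most $\int_\Omega u|\nabla b|^2dx$. By (3.12), $I$ is bounded, and so $E(t)=O(t)$.

Secondly, (3.6) is available at each small $t$, because $t_0$ was arbitrary, and now $r^t=0$. With $v=\varphi$ it gives

$$\|\sqrt u\,\nabla\varphi\|_{L^2(\Omega_t)}\le\|\sqrt u\,b\nabla q^t\|_{L^2(\Omega_t)}+\|\sqrt u\,(q^t-y_h)\nabla b\|_{L^2(\Omega_t)}.$$

For fixed $t$, the last term tends to zero with $h$ by (3.4), while the trace (3.5) does not depend on $h$. From (3.12) and (R3) we obtain

$$\frac{I(t)}{4t^2}\le(1+o(1))\int_{\Omega_t}\frac{u\,b^2}{4t^2\gamma^2}\,dx=(1+o(1))\,\frac{E(t)}{4t^3}.$$

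Consequently $E'(t)\le\frac3{4t}E(t)$ for almost every small $t$. The nonnegative function $t^{-3/4}E(t)$ is thus nonincreasing near zero. It tends to zero as $t\to0$, because $E(t)=O(t)$. Hence $E(t_0)=0$ for some $t_0>0$. Now (3.11) with $X_0=\delta=0$ and $h\to0$ gives $X=0$. The case $\tau=\tau^*$ follows by exhaustion, and the converse implication below was noted in section 2.

**THEOREM 3.3.** *Let the loading be uniform, let $u^\dagger\in U_{\rm ad}$ and $f$ belong to $C^\infty(\bar\Omega)$, and let $0<\tau\le\tau^*$. Let $u\in U_{\rm ad}$ be continuous in a neighborhood of $\Gamma_0$ in $\bar\Omega$. Then $u$ and $u^\dagger$ have the same active sets for $0<t<\tau$ if and only if $u=u^\dagger$ a.e. in $\Omega_\tau$.*

## 4. Identification beyond singular free boundaries.

We return to general $A\in\mathcal M$ and $f\in L^\infty(\Omega)$. Encoding infinitely many inputs in one time-dependent input is a known device for evolution equations [15, 19]. In our nonlinear problem the domain moves, so each input has to recur in every time interval.

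Let $\Sigma\subset\Gamma_0$ be nonempty and relatively open, and let $0<\varepsilon\le1/2$. Choose $\eta_j\in C_c^\infty(\Sigma)$, $j\ge1$, with $\|\eta_j\|_{C^1}\le\varepsilon$, whose span is dense in $C_c^\infty(\Sigma)$ for the $C^1$-norm. Put $g_0=1$ and $g_j=1+\eta_j$.

Partition $(0,\infty)$ into measurable sets $\mathcal T_j$, $j\ge0$, each of which meets every interval in a set of positive measure. To do so, enumerate all pairs consisting of an index $j$ and a rational interval. For each pair in turn, assign to $\mathcal T_j$ a nowhere dense compact subset of the interval that has positive measure and is disjoint from those chosen before. Add the remainder to $\mathcal T_0$. The *modulated loading* is defined by

$$g(t)=g_j\qquad\text{for }t\in\mathcal T_j. \tag{4.1}$$

It satisfies $|G(t)-t|\le\varepsilon t$, and $G(t)=t$ outside $\Sigma$.

Let $A_1,A_2\in\mathcal M$ have the same inactive sets $\Omega_t$ for $0<t<\tau$. If $n\ge3$, assume that $A_1$ is Lipschitz. Extend $A_1$ to a neighborhood of $\bar\Omega$, preserving symmetry, uniform ellipticity and, for $n\ge3$, Lipschitz continuity. We use the unique continuation property: an $A_1$-harmonic function on a connected open set that vanishes on a nonempty open subset vanishes identically. See [2] for $n=2$ and [13] for Lipschitz coefficients. We abbreviate $a_i=a(\cdot,\cdot;A_i)$.

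*Step (i). The linearized fluxes agree.* By (2.3), $a_1(y_1^t,v)=a_2(y_2^t,v)$ for all $v\in H_0^1(\Omega)$. Differentiation with the help of (2.5) yields

$$a_1(p_1^{t,g_j},v)=a_2(p_2^{t,g_j},v)\qquad\forall v\in H_0^1(\Omega) \tag{4.2}$$

for almost every $t\in\mathcal T_j\cap(0,\tau)$. Every $t\in(0,\tau)$ is the limit of an increasing sequence $\{t_l\}$ of such times. The spaces $H_0^1(\Omega_{t_l})$ increase and their union is dense in $H_0^1(\Omega_t)$, so $p_i^{t_l,g_j}\to p_i^{t,g_j}$ in $H^1(\Omega)$. Hence (4.2) holds for all $t\in(0,\tau)$ and all $j$. By linearity and density, it also holds with any $g\in C_c^\infty(\Sigma)$ in place of $g_j$.

*Step (ii). The harmonic replacements agree.* Fix $t<\tau$ and $v\in H_0^1(\Omega)$. Let $v_i\in v+H_0^1(\Omega_t)$ be $A_i$-harmonic in $\Omega_t$. We claim that $w:=v_1-v_2$ is zero.

Let $0<s\le t$ and $g\in C_c^\infty(\Sigma)$. Both $p_i^{t,g}-p_i^{s,g}$ and $v-v_i$ lie in $H_0^1(\Omega_t)$. Therefore

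$$a_i(p_i^{s,g},v_i)=a_i(p_i^{t,g},v_i)=a_i(p_i^{t,g},v).$$

The last expression does not depend on $i$, by (4.2) at time $t$. Applying (4.2) at time $s$ to $v_2$, we get $a_1(p_1^{s,g},w)=0$.

Let $w_s\in w+H_0^1(\Omega_s)$ be $A_1$-harmonic in $\Omega_s$. Then

$$a_1(\hat g,w_s)=a_1(p_1^{s,g},w_s)=a_1(p_1^{s,g},w)=0\qquad\forall g\in C_c^\infty(\Sigma).$$

So both the trace and the conormal derivative of $w_s$ vanish on $\Sigma$, and its extension by zero across $\Sigma$ is $A_1$-harmonic. As $\Omega_s$ is connected, $w_s=0$ in $\Omega_s$. It follows that

$$w\chi_{\Omega_s}=w-w_s\in H^1(\Omega)\qquad\text{for every }s\in(0,t].$$

The function $w$ vanishes outside $\Omega_t$. Inside $\Omega_t$ it is continuous by De Giorgi's theorem. If $w\ne0$, there is a ball $B\subset\Omega_t$ on which $|w|$ lies between two positive constants. Then $\chi_{\Omega_s}=(w\chi_{\Omega_s})/w\in H^1(B)$, so $\chi_{\Omega_s}$ is a.e. constant on $B$ for every $s\le t$. Hence $T$ is a.e. constant on $B$, contrary to (2.4). This proves the claim.

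*Step (iii). Localization.* Define the bounded operator $\Lambda$ on $H_0^1(\Omega)$ by $a_1(\Lambda v,z)=a_2(v,z)$ for all $z\in H_0^1(\Omega)$. By step (ii), $H_0^1(\Omega_t)$ has the same orthogonal complement with respect to $a_1$ and $a_2$. Thus $\Lambda$ maps $H_0^1(\Omega_t)$ into itself.

Assume for now that $|\Omega\setminus\Omega_t|>0$. Since $|\Gamma_t|=0$, the active set then has interior points. Let $v\in C_c^\infty(\Omega_t)$ be supported in a closed ball $\bar B\subset\Omega_t$. The function $\Lambda v$ is $A_1$-harmonic in the connected set $\Omega\setminus\bar B$ and vanishes on the active set. Hence it vanishes outside $\bar B$. Partitions of unity subordinate to small balls now show that

$$\operatorname{supp}\Lambda v\subset\operatorname{supp}v\qquad\forall v\in C_c^\infty(\Omega_t). \tag{4.3}$$

*Step (iv). The coefficients agree.* This step is in the spirit of Peetre's theorem on local operators [22] and of the determination of a diffusion by its hitting distributions [5]. Let $O$ be a ball with $\bar O\subset\Omega_t$. Choose $\zeta\in C_c^\infty(\Omega_t)$ with $\zeta=1$ on $O$, and put $c=\Lambda\zeta$.

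For $v\in C_c^\infty(O)$, $x\in O$ and small $r$, let $v_r=\vartheta_r\,(v-v(x))$. Here $\vartheta_r$ is a cutoff function supported in $B_{2r}(x)$, equal to $1$ on $B_r(x)$, with $|\nabla\vartheta_r|\le2/r$. Then $\|\nabla v_r\|^2_{L^2}=O(r^n)$. By (4.3), $\Lambda v_r$ is supported in $\bar B_{2r}(x)$ and coincides with $\Lambda v-v(x)c$ on $B_r(x)$. Poincaré's inequality gives

$$\int_{B_r(x)}|\Lambda v-v(x)c|^2\le\beta r^2\|\nabla\Lambda v_r\|^2_{L^2}=O(r^{n+2}).$$

At common Lebesgue points of $\Lambda v$ and $c$ this means $\Lambda v=cv$. Consequently

$$\int_OA_2\nabla v\cdot\nabla z\,dx=\int_OA_1(c\nabla v+v\nabla c)\cdot\nabla z\,dx\qquad\forall v,z\in C_c^\infty(O). \tag{4.4}$$

Insert $v=v_0e^{i\lambda\xi\cdot x}$ and $z=z_0e^{-i\lambda\xi\cdot x}$ with $v_0,z_0\in C_c^\infty(O)$, divide by $\lambda^2$, and let $\lambda\to\infty$. This gives $(A_2-cA_1)\xi\cdot\xi=0$ for every $\xi\in\mathbb R^n$, so $A_2=cA_1$ by symmetry. Choosing $z$ linear on the support of $v$ in (4.4) then gives $\nabla c=0$ in $O$. As $\Omega_t$ is connected, $A_2=cA_1$ in $\Omega_t$ with a single constant $c$.

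By (2.3), $y_1^t-cy_2^t$ is $A_1$-harmonic in $\Omega$. Its boundary values are $(1-c)G(t)$ on $\Gamma_0$ and zero elsewhere, and it vanishes on the active set. The strong maximum principle forces $c=1$.

Finally, let $t_1$ be the supremum of all $t<\tau$ with $|\Omega\setminus\Omega_t|>0$. We have shown that $A_1=A_2$ a.e. in $\Omega_{t_1}$. If $t_1<\tau$, then $T\le t_1$ a.e., and $\Omega_{t_1}$ has full measure by (2.4). Altogether we obtain the following result.

**THEOREM 4.1.** *Let $f\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}f>0$, let the loading be given by* (4.1)*, and let $0<\tau\le\infty$. Let $A_1,A_2\in\mathcal M$, with $A_1$ Lipschitz continuous if $n\ge3$, and let $\Omega_\tau$ be the region swept for $A_1$. Then $A_1$ and $A_2$ have the same active sets for $0<t<\tau$ if and only if $A_1=A_2$ a.e. in $\Omega_\tau$. In particular, equal release times imply $A_1=A_2$ a.e. in $\Omega$.*

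## 5. Examples.

In both examples $\Omega=\{1<|x|<3\}$, $\Gamma_0=\{|x|=1\}$, $f=1$ and $\epsilon_l<1<\epsilon_u$, and the loading is uniform. For a radial coefficient $u$, the state with free boundary $\{|x|=\rho\}$, $\rho<3$, satisfies $r^{n-1}u\,y'=(r^n-\rho^n)/n$ for $1<r<\rho$. Hence the release time at radius $\rho$ is

$$T(u)(\rho)=\int_1^\rho\frac{\rho^n-r^n}{n\,r^{n-1}u(r)}\,dr. \tag{5.1}$$

**Example 1.** The exponent in Theorems 3.1 and 3.2 cannot be improved. Let $u^\dagger=1$, $t_0=T(u^\dagger)(3/2)$ and $\tau=T(u^\dagger)(2)$. The free boundaries are spheres consisting of regular points, so $\tau<\tau^*$. Fix $0\ne\eta\in C_c^\infty(3/2,2)$, and for large $j$ put

$$w_j(r)=j^{-m-2}\eta(r)\sin(jr),\qquad\frac1{u_j}=1+r^{n-1}w_j''.$$

Then $u_j\in U_{\rm ad}$ and $u_j=u^\dagger$ in $\Omega_{t_0}$. For every integer $l\ge0$ we have $\|u_j-1\|_{C^l}=O(j^{l-m})$, so $\{u_j\}$ is bounded in $H^m(\Omega)$ by interpolation. Also $\|u_j-u^\dagger\|_{L^2(\Omega_\tau)}\ge j^{-m}/\beta$. Two integrations by parts in (5.1) give

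$$T(u_j)(\rho)-T(u^\dagger)(\rho)=\rho^{n-1}w_j(\rho)-(n-1)\int_1^\rho r^{n-2}w_j\,dr=O(j^{-m-2}).$$

At the noise level $\delta=\beta j^{-m-2}$ the same data are therefore compatible with $u_j$ and with $u^\dagger$. No reconstruction method can have worst-case error $o(\delta^{m/(m+2)})$ on an $H^m$-ball containing these coefficients.

**Example 2.** Uniform loading does not determine a matrix coefficient. Let $\omega=x/|x|$ and

$$A=\omega\omega^\top+\mu(x)\,(I-\omega\omega^\top),$$

where $\mu$ is any smooth function with values in $[\epsilon_l,\epsilon_u]$. Then $A\nabla y=\nabla y$ for every radial $y$. All these coefficients have the same states as the identity, and hence the same active sets. Some modulation is therefore necessary in Theorem 4.1.

Two questions remain open. We do not know whether uniform loading determines a scalar coefficient beyond the time $\tau^*$, and we have no stability estimate in the generality of Theorem 4.1.

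## Appendix A. Density of the inactive set.

For measurable coefficients, estimates of the following kind are due to Blank and Hao [4]. We include a short proof.

**THEOREM A.1.** *Let $A\in\mathcal M$, $t>0$, $x\in\bar\Omega_t$ and $B_{4r}(x)\subset\Omega$. Then*

$$\sup_{B_r(x)}y^t\ge r^2/\beta,\qquad|\Omega_t\cap B_r(x)|\ge r^n/\beta, \tag{A.1}$$

*where $\beta$ depends only on $n$, $\epsilon_l$, $\epsilon_u$ and the upper and lower bounds of $f$. Moreover, $|\Gamma_t|=0$ and $\Omega_t$ is connected.*

*Proof.* Write $y=y^t$. After moving $x$ slightly and halving $r$, we may assume $y(x)>0$. Let $\mu(r)=r^{-2}\sup_{B_r(x)}y$. Since $y$ is a nonnegative subsolution, the local maximum principle [14, Chap. 4] gives

$$\sup_{B_{r/2}(x)}y\le\beta r^{-n}\int_{B_r(x)}y. \tag{A.2}$$

We have $y\operatorname{div}(A\nabla y)=fy$. Multiplying by the square of a cutoff function and integrating by parts yields $\int_{B_{r/2}(x)}y\le\beta r^{-2}\int_{B_r(x)}y^2$. Together with (A.2) at radius $r/2$, this gives $\mu(r/4)\le\beta_1\mu(r)^2$.

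If $\mu(r)\le1/\beta_1$, then $\mu(4^{-j}r)\le1/\beta_1$ for all $j$, and $y(x)=0$. This contradiction proves the first inequality in (A.1).

The second inequality is trivial if $y>0$ on $B_r(x)$. Otherwise, Harnack's inequality with bounded right-hand side [14, Chap. 4] gives $y\le\beta r^2$ on $B_r(x)$. Then (A.2) and the first inequality at radius $r/2$ give $r^2\le\beta r^{2-n}|\Omega_t\cap B_r(x)|$.

By (A.1), no point of $\Gamma_t$ is a Lebesgue density point of $\Gamma_t$, so $|\Gamma_t|=0$. Finally, $\Omega_t$ contains a connected collar of $\Gamma_0$. On any other component $O$ we would have $y\in H_0^1(O)$, and hence $\int_O(A\nabla y\cdot\nabla y+fy)\,dx=0$. This is impossible. $\square$

## Appendix B. Regular free boundaries.

We use the classical theorem that flat free boundaries are smooth, due to Caffarelli [8, 9] and Kinderlehrer and Nirenberg [20]; see also [3]. It is needed in the following form.

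**(F)** *Let $Y\ge0$ solve $\operatorname{div}(c\nabla Y)=F\chi_{\{Y>0\}}$ in $B_1$, where the scalar functions $c$ and $F$ obey fixed positive lower bounds and fixed bounds in every $C^l$. There are $\varepsilon_0,r_0>0$, depending only on $n$ and these bounds, with the following property. Suppose that for a unit vector $e$,*

$$|\nabla c|+|\nabla F|+\Big|Y-\frac{F(0)}{2c(0)}\max(0,z\cdot e)^2\Big|\le\varepsilon_0\quad\text{in }B_1.$$

*Then within $B_{r_0}$ the set $\{Y>0\}$ is the region above a graph over $e^\perp$. Every $C^l$-norm of this graph is bounded in terms of $l$, $n$ and the same bounds.*

**THEOREM B.1.** *Under the assumptions of section 2.2, properties* (R1)–(R3) *hold.*

*Proof.* We begin with small times. Since $y^t\le t$, (A.1) and the connectedness of $\Omega_t$ show that $\Omega_t\subset\{d\le\beta\sqrt t\}$ for small $t$. In particular $T>0$ in $\Omega$.

Let $t_j\to0$ and $x_j'\to x'$ in $\Gamma_0$, and consider $Y_j(z)=y^{t_j}(x_j'+\sqrt{t_j}\,z)/t_j$. By $W^{2,p}$-estimates up to the boundary, a subsequence converges locally in $C^1$. In rotated coordinates, the limit $Y$ solves the obstacle problem in $\{z_n>0\}$ with the constant data $u^\dagger(x')$ and $f(x')$. It is bounded, equals $1$ on $\{z_n=0\}$, and vanishes for large $z_n$.

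The function $Y_0=\max(0,1-z_n/\ell(x'))^2$ has the same properties. By Kato's inequality $|Y-Y_0|$ is subharmonic. It is bounded and vanishes on the boundary of a strip, so $Y=Y_0$. By (F) and (A.1), the rescaled free boundaries are graphs that converge locally in every $C^l$ to $\{z_n=\ell(x')\}$. As the sequences were arbitrary, for small $t$ the free boundary is a smooth graph $\{d=\gamma(t,x')\}$ of regular points, with $\gamma\sim\ell\sqrt t$. Hence $\tau^*>0$.

Next fix $0<t<\tau^*$. By (2.2), (A.1) and connectedness, $\Gamma_s$ lies in any prescribed neighborhood of $\Gamma_t$ when $s$ is close to $t$. Cover $\Gamma_t$ by finitely many balls in which (F) applies after rescaling. By (2.2), it also applies to $y^s$ for $s$ close to $t$. Hence $\Gamma_s$ is a normal graph $\sigma(s,\cdot)$ over $\Gamma_t$, bounded in every $C^l$. It depends continuously on $s$ in the uniform norm, and therefore in every $C^l$.

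Write $p^s=p^{s,1}$. The distribution $\operatorname{div}(u^\dagger\nabla p^s)$ in $\Omega$ is the measure $u^\dagger|\nabla p^s|\,dS$ on $\Gamma_s$. By (2.3) and (2.5),

$$\int_{\Omega_{s_2}\setminus\Omega_{s_1}}fv\,dx=\int_{s_1}^{s_2}\int_{\Gamma_s}u^\dagger|\nabla p^s|\,v\,dS\,ds\qquad\forall v\in C_c^\infty(\Omega).$$

Take $v$ constant along the normals near $\Gamma_t$. It follows that $\sigma$ is continuously differentiable in $s$ and that $\Gamma_s$ moves with normal velocity $u^\dagger|\nabla p^s|/f$. This velocity is positive by Hopf's lemma.

Thus $\partial_s\sigma=\Phi(\sigma)$ for a map $\Phi$ that is smooth from $C^{l+1,1/2}$ to $C^{l,1/2}$, near $\sigma=0$, for every $l\ge1$. This follows by pulling back the Dirichlet problem for $p^s$ to $\Omega_t$ and using Schauder theory. By induction, $\sigma$ is smooth in all variables. Since $\partial_s\sigma>0$, inversion gives (R1).

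The state now solves a Dirichlet problem with smooth data on a smooth family of domains. It is therefore smooth in $(t,x)$ up to the boundary. Differentiating twice in $t$ shows that $q^t$ is $u^\dagger$-harmonic and vanishes on $\Gamma_0$. As $y^t\in C^1(\Omega)$, both $y$ and $\nabla y$ vanish at $t=T(x)$. Differentiating these two identities in $x$, and then the resulting identity $\partial_ty=0$, we find on $\Gamma_t$

$$\partial_ty=0,\qquad\nabla\partial_ty\cdot\nabla T=-\Delta y=-f/u^\dagger,\qquad\nabla\partial_ty=-q^t\nabla T.$$

This proves (R2). It also shows that $q^t=u^\dagger|\nabla p^t|^2/f$ on $\Gamma_t$.

Finally, return to the rescaling by $\sqrt t$. The rescaled domains converge smoothly to the strip $\{0<z_n<\ell\}$. We use Schauder estimates and the uniqueness of bounded solutions of the Dirichlet problem in a strip. They show that the rescaled $p^t$ converge to $1-z_n/\ell$, locally in every $C^l$ up to the boundary. The formula for the normal velocity then gives $\partial_t\gamma\sim u^\dagger/(f\ell\sqrt t)=\ell/(2\sqrt t)$.

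The rescaled values of $tq^t$ on $\Gamma_t$ converge smoothly to $u^\dagger/(f\ell^2)=1/2$. By the same argument, the rescaled $tq^t$ converge in $C^1$ to $z_n/(2\ell)$. This proves (R3). $\square$

## Appendix C. Estimates for the dual problem.

The following regularity result is classical. We give the argument because the layer estimate is needed without a logarithmic loss.

**THEOREM C.1.** *For $t\in[t_0,\tau]$ and $\zeta\in L^2(\Gamma_t)$, the solution of* (3.10) *satisfies*

$$\|\nabla\psi\|_{L^{2n/(n-1)}(\Omega_t)}+\sup_{t_0/2\le s<t}\|\nabla\psi\|_{L^2(\Gamma_s)}\le\beta\|\zeta\|_{L^2(\Gamma_t)},$$

*with $\beta$ independent of $t$ and $\zeta$.*

*Proof.* By density we may assume that $\zeta$ is smooth, and we normalize $\|\zeta\|_{L^2(\Gamma_t)}=1$. The Dirichlet and Neumann boundaries are disjoint smooth compact hypersurfaces. Hence $\zeta\mapsto\psi$ is bounded from $H^{-1/2}$ to $H^1$ and from $H^{1/2}$ to $H^2$, uniformly in $t$. Interpolation and the embedding $H^{1/2}(\Omega_t)\subset L^{2n/(n-1)}(\Omega_t)$ give the first bound.

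Let $\vartheta$ be a smooth nonnegative function of $T$ that is zero for $T\le t_0/4$ and one for $T\ge t_0/2$. Put $W=|\nabla\psi|^2$ and $\Xi=\vartheta\nabla T$. The equation for $\psi$ implies the Rellich estimate

$$\big|\operatorname{div}\big(u^\dagger(W\Xi-2(\Xi\cdot\nabla\psi)\nabla\psi)\big)\big|\le\beta W.$$

Integrating over $\Omega_t$ and using $u^\dagger\partial_\nu\psi=\zeta$ on $\Gamma_t$, we get $\int_{\Gamma_t}W\,dS\le\beta$.

Next, $\Delta\psi=-\nabla\log u^\dagger\cdot\nabla\psi$ gives

$$\Delta W=2|D^2\psi|^2+2\nabla\Delta\psi\cdot\nabla\psi\ge-\beta W.$$

Multiply this inequality by $\vartheta\min(t-T,t-s)$, and apply Green's formula separately on $\Omega_s$ and on $\Omega_t\setminus\bar\Omega_s$. The terms containing $\partial_\nu W$ on $\Gamma_s$ cancel, and we obtain

$$\int_{\Gamma_s}W|\nabla T|\,dS\le\int_{\Gamma_t}W|\nabla T|\,dS+\beta\int_{\Omega_t}W\,dx\le\beta.$$

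This is the second bound. $\square$
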